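# Contract Scheduling With Predictions: Many Instances, Many Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that must know its running time into a system that can be interrupted. For one problem instance on one processor, the optimal tradeoff between robustness and consistency under an untrusted prediction is known. We study deterministic, non-preemptive schedules for $n$ instances on $m$ identical processors.

When the interruption time is predicted, we determine the Pareto frontier for every robustness if $m$ divides $n$. For arbitrary $n$ and $m$, we determine it on an interval that starts at the optimal robustness, where it depends on $\gcd(n,m)$. For $n<m$, we show that the full frontier is not semialgebraic.

When the prediction consists of $k$ binary answers, we find the optimal consistency for all $n$ and $m$ in two cases. The first is queries about the time, at optimal robustness. The second is at most two queries about the time and the instance, at every robustness. For queries of the latter kind with erroneous answers, we obtain an asymptotically tight bound when there are sufficiently many instances per processor.

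## 1 Introduction

A real-time system often has to produce an answer at a moment that it does not control. Many of the algorithms available to it are *contract algorithms*: they receive a time budget, give better answers for larger budgets, and may return nothing useful if stopped early. Russell and Zilberstein [2] showed that such an algorithm becomes interruptible if it is rerun with doubling budgets, at the price of a factor 4 in speed.

In the general form of the problem, there are $n$ problem instances and $m$ identical processors. A *contract* is an uninterrupted execution of the algorithm for one instance on one processor. A *schedule* $X$ is a set of contracts that do not overlap on any processor. An interruption is a pair $(T,p)$, meaning that a solution to instance $p$ is requested at time $T$. Let $\ell(X,T,p)$ be the length of the longest contract for $p$ completed by time $T$. The *acceleration ratio* for this interruption is
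$$\mathrm{acc}(X,T,p)=\frac{T}{\ell(X,T,p)}.$$

A sequence of works treated several instances [3], several processors [4], and both together [5, 6]. The best worst-case ratio depends only on $\nu=n/m$, and equals
$$r^*=R(\nu),\qquad\text{where } R(x)=(1+x)\left(1+\frac1x\right)^{x}.$$
It is attained by a round-robin schedule with exponentially increasing lengths.

Angelopoulos and Kamali [1] introduced predictions into contract scheduling for $n=m=1$, and proposed the multi-instance setting as a direction for future work. This paper addresses that setting, on any number of processors.

### 1.1 Our setting: predictions for several instances and processors

We consider both kinds of prediction from [1]. The first is a predicted interruption time $\tau$. The second is the string of answers to $k\ge1$ binary queries. A *time query* asks whether $T$ lies in a given set. A *general query* asks whether $(T,p)$ lies in a given set, for example "Will one of these five instances be requested?". In each case the prediction selects a schedule.

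A schedule is *$r$-robust* if its ratio is at most $r$ for every interruption, and we require this of every schedule that can be selected. The *consistency* is the worst ratio when the prediction is correct; the terminology comes from [7]. We write $S(r)$ for the optimal consistency of $r$-robust schedules when the time is predicted. Such a prediction does not name an instance, so all $n$ instances must be served well at time $\tau$.

### 1.2 Results

We begin with a predicted time. If $m$ divides $n$, and in particular on one processor, we give $S(r)$ in closed form for every $r\ge r^*$ (Theorem 2). The optimal schedules are in general not exponential.

For arbitrary $n$ and $m$, we prove a structural result: every schedule of nearly optimal robustness eventually looks, locally, like $\gcd(n,m)$ exponential schedules running side by side (Lemma 3). From this we obtain $S(r)$ exactly on an interval $[r^*,r_0]$, in terms of first-passage weights of a random walk (Theorem 4). In particular,
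$$S(r^*)=r^*\left(1+\frac mn\right)^{-\gcd(n,m)/m}.$$
For $n<m$, we find the robustness at which consistency 1 becomes possible, and show that $S$ is not semialgebraic (Theorem 5). Thus no finite list of algebraic formulas describes the whole frontier in that case.

We then turn to binary predictions. For time queries and $r=r^*$, we find the optimal consistency for all $n$, $m$ and $k$ (Theorem 6). For general queries, shifted exponential schedules are Pareto-optimal for all $n$, $m$ and $r$ when $k\le2$ (Theorem 8), and this fails for every $k\geq3$ (Theorem 9). With erroneous answers to general queries, we determine the optimal ratio up to a factor $1+o(1)$, in a regime with many instances per processor and robustness a constant factor above $r^*$ (Theorem 10).

These results do not settle every case. If $m\nmid n$, an intermediate range of $r$ remains open, and we do not compute $r_0$. For $k\geq3$ general queries, our exact result covers only part of the range of $r$.

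**Other related work.** For $n=m=1$, the frontier for a predicted time was obtained in [1] from a result on online bidding [8]. The frontier for $k$ queries was found in [1] for $r=4$, and in [9] for all $r$. The lower bounds for erroneous answers in [9, 10] rest on the volume bound from Rényi–Ulam games, which we also use. Distributional predictions are studied in [11], randomized schedules in [12], and the related problem of searching a star with predictions in [13].

Our proof of Theorem 2 starts from the sorting argument of [6]. Lemma 1 and the potential in Lemma 3 are close in spirit to the potential function of Kupavskii and Welzl [14]. Averaging over logarithmic time also appears in [12].

### 1.3 Preliminaries

As in [1], interruptions satisfy $T\ge1$. Only finitely many contracts complete by any given time. In constructions, we let contracts accumulate at time 0 and prove robustness for all $T>0$, so that schedules can be rescaled freely. Deleting the contracts shorter than $1/r$ then gives a proper schedule with the same ratios for $T\geq1$.

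The function $R$ increases from 1 to $\infty$ and satisfies $ex\le R(x)\le e(x+1)$. For $s>1$, let $\nu_s=R^{-1}(s)$.

In the *exponential schedule* with base $b>1$, contract $i\in\mathbb Z$ runs during $[b^{i/m-1},b^{i/m}]$ on processor $i\bmod m$, for instance $i\bmod n$. If the last contract of $p$ completed at time $T/y$, then the ratio for $(T,p)$ is $yb/(b-1)$, and $y<b^\nu$. The schedule is therefore $r$-robust exactly when $b\in[c_r,b_r]$, where
$$1<c_r\le 1+1/\nu\le b_r\quad\text{are the roots of}\quad x^{\nu+1}=r(x-1).$$

For a contract $C$, let $x(C)$ be its length and $T(C)$ its completion time, and let $t(C)=\ln T(C)$. The *log-length* of an interval $[A,B]$ is $\ln(B/A)$. The *span* $u(C)$ is the log-length of the interval in which $C$ runs. The contract guarantees ratio at most $s$ to its instance during $[T(C),s\,x(C)]$. This interval has log-length $g_s(u(C))^+$, where $z^+=\max\{z,0\}$ and
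$$g_s(u)=\ln s+\ln(1-e^{-u}).$$
The function $g_s$ is increasing and strictly concave. Differentiation gives
$$g_s(u)\le\nu_s u,\quad\text{with equality only at } u=\ln(1+1/\nu_s).\tag{1}$$

**Lemma 1.** *Let $[A,B]$ have log-length $L$, with $A\ge1$, and let $\mathcal C$ be the set of contracts executed entirely within it. For $s>1$, let $\mu_s$ be the sum over all instances $p$ of the logarithmic measure of $\{T\in[A,B]:\mathrm{acc}(X,T,p)\le s\}$. Then*
$$\mu_s\le\sum_{C\in\mathcal C}g_s(u(C))^++(n+m)\ln s.$$
*In particular, if $X$ is $r$-robust and $\mathcal C$ uses at most $q$ processors, then*
$$(n-q\nu_r)L\le(n+m)\ln r.\tag{2}$$

*Proof.* Contracts completed by time $A$ give ratio at most $s$ only until time $sA$, so together they contribute at most $n\ln s$. At most $m$ contracts are running at time $A$, and each contributes at most $\ln s$. This proves the first claim. For the second, $\mu_r=nL$, and the spans on each processor add up to at most $L$. Now apply (1). ∎

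Taking $q=m$ and $L\to\infty$ recovers the bound $r\ge r^*$ of [6].

In lower bounds, we may assume that the schedule is *reduced*. This means that for each instance we keep one longest contract completed by time 1, called its *first* contract, and one contract for each later increase of $\ell(X,T,p)$. No ratio changes. Let $\sigma C$ be the next contract of the same instance, and let $\pi C$ be the previous contract on the same processor, if there is one. Both maps are injective. In a reduced $r$-robust schedule,
$$T(\sigma C)/r\le x(C)\le T(C)-T(\pi C).\tag{3}$$
In particular, $g_r(u(C))>0$ and $u(C)>1/r$ for every $C$.

## 2 Interruption time as prediction

We first suppose that $\nu$ is an integer.

**Theorem 2.** *Suppose that $m$ divides $n$. For every $r\ge r^*$, with $c=c_r$,*
$$S(r)=\max_{h\in\{0,\dots,\nu-1\}}\ \frac{c^{h+1}+c^{h+2}+\dots+c^{\nu}}{1-h(c-1)}.$$

*Proof.* Both directions use one identity. Given a sequence $(Y_j)$, put $y_j=Y_j-Y_{j-1}$ and
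$$\Delta_j=\sum_{i=1}^{\nu}c^{\nu+1-i}y_{j+i}-Y_{j+\nu}.$$
Since $c^{\nu+1}=r(c-1)$, we have
$$c\Delta_{j-1}-\Delta_j=(c-1)(ry_j-Y_{j+\nu}).\tag{4}$$

*Upper bound.* It suffices to schedule $\nu$ instances on one processor. Let $s$ be the claimed value, and rescale so that $\tau=s$. Put $Y_j=sc^{j-\nu}$ for $j\ge\nu$. Continue downwards by $Y_{j-1}=Y_j-y_j$, where
$$y_j=\max\{1,\ sc^j/r\}\quad(1\le j\le\nu),\qquad y_j=Y_{j+\nu}/r\quad(j\le0).$$
Then $Y_{j+\nu}\le ry_j$ for all $j$. By the definition of $s$, and since $\nu(c-1)\le1$,
$$\sum_{i=1}^\nu c^{\nu+1-i}y_i=\sum_{i=1}^{\nu}\max\{c^{i},(c-1)s\}=\max_{0\le h\le\nu}\Big(\sum_{i=h+1}^{\nu}c^i+h(c-1)s\Big)=s.$$
Thus $\Delta_0=0$, and (4) gives $\Delta_j=0$ for all $j\le0$. In other words,
$$ry_j=Y_{j+\nu}=\sum_{i=1}^\nu c^{\nu+1-i}y_{j+i}\qquad(j\le0).$$
By downward induction, all $y_j$ and $Y_j$ are positive. Hence $y_j\to0$ as $j\to-\infty$, and so $Y_j\to0$ as well.

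Run contract $j$ during $[Y_{j-1},Y_j]$, for instance $j\bmod\nu$. The inequalities $Y_{j+\nu}\le ry_j$ say that this schedule is $r$-robust. Contracts $1,\dots,\nu$ have length at least 1 and complete by $Y_\nu=\tau$, so the consistency is at most $s$.

*Lower bound.* Consider a reduced $r$-robust schedule with ratio at most $s$ for every instance at time $\tau$. Let $x_1\le x_2\le\cdots$ be its sorted lengths. Define $D(x)=\min\{rx,\tau\}$ for $x<\tau/s$, and $D(x)=rx$ otherwise. Then $D$ is nondecreasing, $D(x_1)\ge1$, and $T(\sigma C)\le D(x(C))$.

For $i\ge m$, take the $n$ first contracts together with the successors of the $i$ shortest contracts. These are $i+n$ distinct contracts. Their total length is at most the sum of their $m$ largest completion times. Therefore
$$x_1+\dots+x_{i+n}\le D(x_{i-m+1})+\dots+D(x_i).\tag{5}$$

Cut the sorted list into consecutive blocks of $m$, so that the last length below $\tau/s$ ends block 0. Discard an incomplete initial block, and let $-N$ be the index of the first remaining one. The lengths of an instance start at no more than 1 and grow by a factor of at most $r$ at each step, so $N\to\infty$ as $\tau\to\infty$.

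Let $y_j$ be the average of block $j$, and let $Y_j=y_{-N}+\dots+y_j$. By (5) and the choice of blocks,
$$Y_{j+\nu}\le ry_j\ \ (j\ge-N),\qquad Y_\nu\le\tau,\qquad y_j\ge\tau/s\ \ (j\ge1).$$
Let $\theta=\inf_{j>-N}Y_j/Y_{j-1}$. The first inequality gives $\theta-1\ge\theta^{\nu+1}/r$, so $\theta\ge c$. Hence $Z_j=c^{-j}Y_j$ is nondecreasing, and
$$c^{-j}\Delta_j=c^\nu\Big((c-1)\sum_{i=1}^\nu Z_{j+i}-Z_j\Big)\le c^\nu(Z_{j+\nu}-Z_j).$$
By (4), the left side is nonincreasing in $j$. Summing over $-N\le j\le0$ gives $(N+1)\Delta_0\le\nu Y_\nu$.

Now fix $h$. In $\Delta_0$, use $y_i\ge Y_\nu/s$ for $i\le\nu-h$, and use $y_i\ge Y_{i+\nu}/r\ge c^iY_\nu/r$ for the other $h$ indices. Dividing by $Y_\nu$, we obtain
$$\frac{c^{h+1}+\dots+c^\nu}{s}+h(c-1)-1\le\frac{\nu}{N+1}.$$
Letting $\tau\to\infty$ completes the proof. ∎

**Example.** For $\nu=1$ we recover $S(r)=c_r$ from [1]. For $\nu=2$ and $r=8$, we have $c=\sqrt5-1$ and $S(8)=5-\sqrt5$.

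Removing instances never hurts, so the theorem also gives the limiting frontier without the divisibility assumption. If $\nu\to\infty$ and $r/\nu\to e^\alpha/\alpha$ with $0<\alpha<1$, then $\nu(c_r-1)\to\alpha$, and
$$\frac{S(r)}\nu\to\max_{0\le x\le\alpha}\frac{e^\alpha-e^x}{\alpha(1-x)}.$$

### 2.1 Arbitrary numbers of instances and processors

When $m\nmid n$, blocks of $m$ contracts no longer fit together with rounds of $n$ contracts. We will instead describe all nearly optimal schedules. Put
$$d=\gcd(n,m),\quad n'=n/d,\quad m'=m/d,\quad u^*=\ln(1+1/\nu),\quad\lambda=u^*/m'.$$
Thus $u^*=m'\lambda$ and $\nu u^*=n'\lambda$.

**Lemma 3.** *For every $\gamma>0$ there are $r_\gamma>r^*$ and $t_\gamma$ such that every reduced $r$-robust schedule with $r\le r_\gamma$ has the following properties.*

*(a) If $t(C)\ge t_\gamma$, then $u(C)$ and $t(C)-t(\pi C)$ are within $\gamma$ of $m'\lambda$, and $t(\sigma C)-t(C)$ is within $\gamma$ of $n'\lambda$.*

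*(b) Let $t_1\le t_2\le\cdots$ be the values $t(C)$ in sorted order. If $t_i\ge t_\gamma$, then $t_{i+d}-t_i$ is within $\gamma$ of $\lambda$.*

*(c) If $t\ge t_\gamma$ and $\hat t$ is the first value $t(C)$ larger than $t$, then*
$$\max_p\ \ln\mathrm{acc}(X,e^t,p)\ge\ln r^*-(\hat t-t)-\gamma.$$

*Proof.* The idea is to find a potential that drops whenever a contract deviates from (a), and then to show that this potential is almost constant. All times in this proof are logarithmic, and all estimates are uniform over schedules.

For $r$ close to $r^*$ we have $(m-1)\nu_r\le n-\nu/2$. By (2), every processor then completes a contract in every window of some constant length. Hence, after an initial period of length $O(1)$, the quantities
$$\bar u(C)=t(C)-t(\pi C)\quad\text{and}\quad v(C)=t(\sigma C)-t(C)$$
are defined and bounded. Since spans exceed $1/r$, there are $O(1)$ completions per unit of time.

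Let $\varepsilon=\ln(r/r^*)$, and define the *defect* of a contract by
$$\delta=\nu\bar u-v+\varepsilon=\nu(\bar u-u)+\big(\nu u-g_{r^*}(u)\big)+\big(g_r(u)-v\big).$$
All three terms are nonnegative, by (1) and (3). The middle one is convex and vanishes only at $u^*$. So if $\delta$ and $\varepsilon$ are small, then $u$ and $\bar u$ are close to $u^*$, and $v$ is close to $\nu u^*$.

Define
$$P(t)=\nu\sum_{\text{processors}}(t-\text{last completion at or before }t)+\sum_{\text{instances}}(\text{first completion after }t\ -\ t).$$
This function is bounded. It is constant between completions, because $\nu m=n$. When $C$ completes, it changes by $v(C)-\nu\bar u(C)=\varepsilon-\delta(C)$.

Let $L$ be large and $\varepsilon\le L^{-2}$, and consider a window of length $L$ that starts after time $L$. Inside it, the total increase of $P$ is $O(1/L)$, and the defects sum to $O(1)$. Summing over the contracts that complete in the window, we have $\sum\bar u=mL+O(1)$ and $\sum v=nL+O(1)$. The average of $P$ over the window is
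$$\frac1{2L}\sum(\nu\bar u^2+v^2)+O(1/L).$$
For any fixed tolerance, all but a bounded number of these contracts have $(\bar u,v)$ within that tolerance of $(u^*,\nu u^*)$. The average therefore tends to $P^*=n(1+\nu)u^*/2$ as $L\to\infty$.

For $t>2L$, the window $[t-L,t]$ gives $P(t)\le P^*+o(1)$, and the window $[t,t+L]$ gives $P(t)\ge P^*-o(1)$. Hence all jumps of $P$ after time $2L$ are $o(1)$, and so are all defects. This proves (a).

For (b), apply (a) with a tolerance $o(1)$. Choose integers $\alpha,\beta\ge0$ with $\alpha n'-\beta m'=1$. The injective map $\varphi=\pi^\beta\sigma^\alpha$ advances completion times by $\lambda+o(1)$.

Suppose that $d+1$ contracts complete in a window of length $\lambda-\kappa$, for a fixed $\kappa>0$. Their images under $\varphi^0,\dots,\varphi^{m'-1}$ are more than $m$ distinct contracts, and they complete in a window of length $u^*-\kappa+o(1)$. Two of them share a processor, which contradicts (a). Hence $t_{i+d}-t_i\ge\lambda-o(1)$.

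On the other hand, every processor completes a contract in $(t_i,t_i+u^*+o(1)]$, so $t_{i+m}-t_i\le m'\lambda+o(1)$. The left side is a sum of $m'$ differences of the form $t_{j+d}-t_j$, and (b) follows.

For (c), let $\sigma C$ complete at $\hat t$. At time $t$, the logarithm of the ratio for its instance is
$$v(C)-(\hat t-t)-\ln(1-e^{-u(C)})=\ln r^*-(\hat t-t)+o(1).\qquad∎$$

To state the next theorem, consider walks on $\mathbb Z$ with two kinds of steps: $-m'$, of weight 1, and $+n'$, of weight $1/r$. The weight of a walk is the product of the weights of its steps. Let $f_r(i)$ be the total weight of the walks that start at $i$ and end at their first visit to 0. In particular, $f_r(0)=1$. The total weight of all walks from $i$ to 0 is
$$G_r(i)=\sum_{\substack{\alpha,\beta\ge0\\ \beta m'-\alpha n'=i}}\binom{\alpha+\beta}{\alpha}r^{-\alpha}.$$

At $r=r^*$, multiplying the weight of each step $z$ by $e^{\lambda z}$ gives the probabilities $n/(n+m)$ and $m/(n+m)$. They define an irreducible random walk with mean zero, and such a walk is recurrent [15]. Hence $f_{r^*}(i)=e^{\lambda i}$, and the first returns to 0 have total weight 1.

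For $r>r^*$ the first returns have weight less than 1, so $G_r$ is finite and $f_r(i)=G_r(i)/G_r(0)$. By monotone convergence, $f_r(i)$ is right-continuous in $r$.

**Theorem 4.** *For all $n$ and $m$ there is $r_0>r^*$ such that*
$$S(r)=\frac{f_r(n'-1)}{1-f_r(-m')}\qquad\text{for all } r\in[r^*,r_0].$$
*In particular, $S(r^*)=r^*e^{-\lambda}=r^*(1+m/n)^{-d/m}$.*

*Proof. Upper bound.* We run $d$ copies of a schedule for $n'$ instances on $m'$ processors. Put $T_i=f_r(i)$. Decomposing walks by their first step gives $T_i-T_{i-m'}\ge T_{i+n'}/r$, with equality for $i\ne0$. This inequality implies $T_i\to\infty$ as $i\to\infty$. Also, $T_i\le e^{\lambda i}\to0$ as $i\to-\infty$.

Run contract $i$ during $[T_{i-m'},T_i]$ on processor $i\bmod m'$, for instance $i\bmod n'$. Given $(T,p)$, take the largest $i\equiv p\pmod{n'}$ with $T_i\le T$. Then $T<T_{i+n'}\le r(T_i-T_{i-m'})$, so the schedule is $r$-robust.

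At $r=r^*$, contracts $0,\dots,n'-1$ have strictly increasing lengths and completion times. By continuity, the same is true for $r$ near $r^*$. Rescaling so that $T_{n'-1}=\tau$ gives the claimed consistency.

*Lower bound.* The argument has three steps. Near $\tau$, Lemma 3 forces a good schedule to follow the pattern above. Far from $\tau$, its $d$ copies may drift apart and exchange processors, so we only obtain cumulative inequalities. We combine the two kinds of inequality using weights that are monotone far from $\tau$.

*Step 1: the weights.* Fix $a\in\{-m',n'-1\}$ with $a\ne0$, and fix $r'>r$. Let $\omega_j$ be the total weight, with parameter $r'$, of the walks from $a$ to $j$ that never visit 0. Thus $\omega_0=0$. Decomposing walks by their last step gives
$$\omega_j-\omega_{j+m'}-\omega_{j-n'}/r'=\mathbf 1[j=a]-f_{r'}(a)\,\mathbf 1[j=0].\tag{6}$$

Since $f_{r^*}(1)=e^\lambda>1$, some finite family of first-passage walks from 1 to 0 has total weight above 1 for all $r'$ near $r^*$. If $|j|$ is large, then by (6) the function $h(i)=\omega_{j+1-i}$ satisfies $h(i)=h(i-m')+h(i+n')/r'$ at every point of these walks. Iterating this equation gives $h(1)\ge h(0)$. Hence there is a $W$, depending only on $n$ and $m$, such that for all $r'$ near $r^*$,
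$$\omega_j\ge\omega_{j+1}\qquad\text{whenever }|j|\ge W.\tag{7}$$

*Step 2: the inequalities.* Consider a reduced $r$-robust schedule whose ratio at time $\tau$ is at most $s$ for every instance. We may assume that $s$ is at most the claimed value. In this step, $o(1)$ refers to $r\to r^*$ and $\tau\to\infty$.

Sort the contracts by completion time. Cut them into blocks $B_j$ of $d$ contracts, so that the last contract completed by $\tau$ ends block $n'-1$. Pad the front with dummy contracts of completion time 0. Let $A_j$ be the average of $T(C)$ over $B_j$, and put
$$E_j=A_j-A_{j-m'}-A_{j+n'}/r'.$$

Since $s\le r^*e^{-\lambda}+o(1)$, Lemma 3(c) shows that nothing completes for a logarithmic time $\lambda-o(1)$ after $\tau$. By Lemma 3(b), for bounded $|j|$, all $C\in B_j$ then satisfy
$$t(C)=\ln\tau+(j-n'+1)\lambda+o(1).$$
By Lemma 3(a), we can choose $r_0$ so that, for all large $\tau$,
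$$\pi B_j=B_{j-m'}\quad\text{and}\quad\sigma B_j=B_{j+n'}\qquad(|j|\le W).$$
In particular, at time $\tau$ the contracts of $B_0$ are the longest completed ones for their instances. Together with (3), this gives
$$A_0-A_{-m'}\ge\tau/s\ge A_{n'-1}/s,\qquad E_j\ge0\quad(|j|\le W).\tag{8}$$

Next, let $U=B_W\cup\dots\cup B_J$ for some $J\geq W$. By the same estimates, $\pi U$ contains no contract before block $W-m'$, and $\sigma U$ contains none before block $W+n'$. Both maps are injective, and the blocks are sorted. Summing (3) over $U$ therefore gives
$$E_W+\dots+E_J\ge0.\tag{9}$$

Finally, let $U$ be the set of real contracts in blocks up to $J$, for any $J$. Their total length is at most $d(A_{J-m'+1}+\dots+A_J)$. The set $\sigma U$, together with the $n$ first contracts, has $|U|+n$ elements. So the completion times in $\sigma U$ sum to at least $d\sum_{j\le J+n'}A_j-n$. By (3),
$$\sum_{j\le J}E_j\ge-n.\tag{10}$$

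*Step 3: summation.* From now on $r$ and $r'$ are fixed. Let $-N$ be the first index with $E_{-N}\ne0$. We claim that $\sum_j\omega_jA_j$ converges, and that $\omega_{-N}=o(\tau)$ as $\tau\to\infty$.

Suppose that an interval of log-length $Jz$ contains $dJ+O(1)$ contracts, where $J\to\infty$. Lemma 1 and the concavity of $g_r$ give $n'z\le g_r(m'z)+o(1)$. That is,
$$e^{-m'z}+e^{n'z}/r\le1+o(1),$$
and in particular $z$ stays bounded. Since $r'>r$, there is a constant $\kappa>0$ such that, for large $J$, both functions $h(i)=e^{(z\pm\kappa)i}$ satisfy $h(i)\ge h(i-m')+h(i+n')/r'$. Iterating gives $f_{r'}\le h$, and hence
$$\omega_j\le G_{r'}(a-j)=O\big(e^{-zj-\kappa|j|}\big).$$
Applied to the interval $[A_0,A_J]$, this gives $\omega_JA_J=O(A_0e^{-\kappa J})$. Applied to $[1,\tau]$, which contains $dN+O(1)$ contracts, it gives $\omega_{-N}=O(\tau e^{-\kappa N})$. This proves the claim.

The ratios $A_{j+1}/A_j$ are bounded for $j\ge0$, so we may rearrange the series $\sum_j\omega_jE_j$. By (6), it equals $A_a-f_{r'}(a)A_0$.

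The terms with $|j|<W$ are nonnegative by (8). Summation by parts, using (7) and (9), shows that the terms with $j\ge W$ have a nonnegative sum. In the same way, by (7) and (10), the terms with $j\le-W$ sum to at least $-n\omega_{-N}$. Since $A_0=\Theta(\tau)$, we conclude that
$$A_a\ge(f_{r'}(a)-o(1))A_0.$$
This is trivially true for $a=0$ as well. Substituting both values of $a$ in (8), and letting $\tau\to\infty$, gives
$$s\ge \frac{f_{r'}(n'-1)}{1-f_{r'}(-m')}.$$
Now let $r'$ decrease to $r$. ∎

### 2.2 More processors than instances

If $n<m$, then $n$ processors can be set aside for the predicted time. The next result shows that this idea is very effective even when the remaining processors are not quite enough for robustness.

**Theorem 5.** *Let $n<m$ and $r_1=R(n/(m-n))$. Then $S(r)=1$ if and only if $r\ge r_1$. As $r$ increases to $r_1$,*
$$e^{-O(1/(r_1-r))}\le S(r)-1\le e^{-\Omega(1/\sqrt{r_1-r})}.$$
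*Consequently, $S$ is not a semialgebraic function.*

*Proof.* Put $q=m-n$. For $r\ge r_1$, run an optimal exponential schedule on $q$ processors, and one contract $[0,\tau]$ for each instance on the others.

Now let $r<r_1$, and suppose that the consistency is at most $s\in(1,2)$. Then $n$ contracts of length at least $\tau/s$ run throughout $[\tau-\tau/s,\ \tau/s]$. For large $\tau$, inequality (2) gives
$$\ln\frac1{s-1}\le\frac{(n+m)\ln r}{n-q\nu_r}.$$
This proves $S(r)>1$ and the lower bound.

For the upper bound, let $\varepsilon=\ln(r_1/r)$ and $\mu=q^{-1}\ln(1+q/n)$. Near $u=q\mu$, we have
$$g_r(u)\ge nu/q-\varepsilon-O\big((u-q\mu)^2\big).$$
Let $N=\lfloor\gamma/\sqrt\varepsilon\rfloor$ for a small constant $\gamma$. Choose logarithmic completion times with increments
$$t_i-t_{i-1}=\mu-2\varepsilon\min\{i^+,N\}.$$
Contract $i$ serves instance $i\bmod n$ and ends at $t_i$. It starts at $t_{i-q}$ if $0\le i<N$, and at $t_{i-m}$ otherwise. Write $u_i$ for its span. Robustness requires $t_{i+n}-t_i\le g_r(u_i)$.

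For $0\le i<N$, we have $t_{i+n}-t_i\le nu_i/q-2\varepsilon$ and $|u_i-q\mu|\le2q\gamma\sqrt\varepsilon$. This suffices if $\gamma$ is small. For the other $i$, the two sides tend uniformly to $n\mu=g_{r_1}(q\mu)$ and to the strictly larger value $g_{r_1}(m\mu)$ as $\varepsilon\to0$.

At most $m$ contracts overlap at any time, and only $q$ overlap between $t_0$ and $t_{N-m}$. So we can add one contract over that whole period for each instance, and assign processors greedily. The added contracts have span $u=\Omega(1/\sqrt\varepsilon)$. Rescaling so that they end at $\tau$ gives consistency at most $1/(1-e^{-u})$, as required.

Finally, a semialgebraic function grows at most polynomially at infinity [16]. The function $x\mapsto1/(S(r_1-1/x)-1)$ grows faster. ∎

## 3 Binary predictions

A scheme with $k$ queries assigns an $r$-robust schedule to each of the $K=2^k$ answer strings. Our upper bounds use queries fixed in advance. Our lower bounds hold even if each query depends on the earlier answers.

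We start with time queries. For $n=m=1$, the following is the bound $2^{1+1/2^k}$ of [1].

**Theorem 6.** *For all $n$, $m$ and $k$, the optimal consistency with $k$ time queries and robustness $r^*$ is*
$$r^*\left(1+\frac mn\right)^{-\frac dm\left(1-2^{-k}\right)}=r^*e^{-\lambda(1-1/K)}.$$

*Proof.* Run $d$ synchronized copies of the optimal exponential schedule for $(n',m')$. In logarithmic time, completions occur $\lambda$ apart. With $\hat t$ as in Lemma 3, every instance has ratio at most $r^*e^{-(\hat t-t)}$ at time $e^t$. Shift this schedule by $j\lambda/K$ for $j=0,\dots,K-1$. For every $t$, some shift has $\hat t-t\ge\lambda(1-1/K)$, and the queries ask for the bits of its index.

Conversely, suppose that the consistency is $r^*e^{-\Lambda}$ with $\Lambda>0$. By Lemma 3(c), for every large $t$, one of the $K$ schedules has $\hat t-t\ge\Lambda-o(1)$. By Lemma 3(b), consecutive completions in a schedule are at most $\lambda+o(1)$ apart. So each schedule meets this condition on a set of upper density at most $(1-\Lambda/\lambda)^+$. Hence $K(1-\Lambda/\lambda)\ge1$. ∎

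We now turn to general queries, and allow up to $Hk$ of the answers to be wrong, adversarially. Put
$$w=2^{-k}\sum_{i\le Hk}\binom ki.$$
The next lemma gives a lower bound for all values of the parameters. In it, $\beta$ is the share of processor time, on the logarithmic scale, spent on contracts long enough to achieve ratio $s$.

**Lemma 7.** *Let $1<s\le r$. Suppose that an $r$-robust scheme has ratio at most $s$ whenever at most $Hk$ answers are wrong. Then there are $\beta\in(0,1]$ and $u>0$ such that*
$$\beta g_s(u)\ge w\nu u\qquad\text{and}\qquad\beta g_r(u)+(1-\beta)\nu_ru\ge\nu u.\tag{11}$$

*Proof.* For each $(T,p)$, exactly $wK$ answer strings contain at most $Hk$ errors, and all their schedules have ratio at most $s$. By averaging, for every $L$ some schedule has $\mu_s\ge wnL$ on the interval $[1,e^L]$.

Consider its contracts inside this interval that have $g_s>0$. Let $M$ be their number and $u$ their average span, and put $\beta=Mu/(mL)\le1$. Apply Lemma 1 for $s$ and for $r$, using concavity for these $M$ contracts and (1) for the rest. This gives
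$$Mg_s(u)\ge wnL-O(1),\qquad Mg_r(u)+\nu_r(mL-Mu)\ge nL-O(1).$$
Here $u>1/s$, and the first inequality bounds $u$ from above. Divide by $mL$ and pass to a convergent subsequence as $L\to\infty$. ∎

**Theorem 8.** *Let $r\ge r^*$, $b=\min\{b_r,\,1+K/\nu\}$ and $z=\nu(b-1)\in[1,K]$. With $k$ general queries, there is an $r$-robust scheme with consistency at most*
$$s^*=\frac{b^{1+\nu/K}}{b-1}.$$
*This value is optimal whenever*
$$z(K-1)\ge(K-z)e^{z-1}.\tag{12}$$
*Condition (12) holds for all $n$, $m$ and $r$ if $k\le2$. For any $n$, $m$ and $k$, it holds when $r$ is sufficiently close to $r^*$, and when $r$ is sufficiently large.*

*Proof.* Scale the exponential schedule with base $b$ by the factors $b^{j\nu/K}$, for $j=0,\dots,K-1$. For every $(T,p)$, one of these schedules completes a contract for $p$ in $(Tb^{-\nu/K},T]$. Its ratio is at most $s^*$, and the queries identify it.

For the lower bound, suppose that the consistency is at most $s\in(1,s^*)$, and apply Lemma 7 with $w=1/K$. If $z=K$, then $s^*=R(w\nu)$. But (11) and (1) give $\nu_s\ge w\nu$, a contradiction.

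Otherwise $b=b_r$. Put $u_0=\ln b$ and $y=\nu/z$. Then $g_r(u_0)=\nu u_0$ and $g_{s^*}(u_0)=w\nu u_0$, and both functions have slope $y$ at $u_0$. If $z=1$, then $\nu_r=\nu$. The second inequality of (11) then forces $u=u_0$, and the first gives $s\ge s^*$, again a contradiction.

There remains the case $w\nu<y<\nu$. Bound $g_{s^*}$ and $g_r$ by their tangents at $u_0$, and write $\xi=\beta u_0/u$. Then (11) gives
$$w\nu<\beta y-(y-w\nu)\xi,\qquad\nu\le\beta y+(\nu-y)\xi+(1-\beta)\nu_r.$$
Multiply the first inequality by $\nu-y$ and the second by $y-w\nu$, and add. This eliminates $\xi$, and shows that $\beta<1$ and
$$\nu_r>\frac{\nu y(1-w)}{y-w\nu}=y\,\frac{z(K-1)}{K-z}\ge ye^{z-1}.$$
However, the derivative of $\ln R(x)$ with respect to $\ln x$ is $x\ln(1+1/x)$. It is increasing, and equals $yu_0$ at $x=y$. Therefore
$$\ln R(ye^{z-1})\ge\ln R(y)+(z-1)yu_0=\nu u_0-\ln(1-e^{-u_0})=\ln r.$$
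So $\nu_r\le ye^{z-1}$, a contradiction.

It remains to check (12). It holds for $z=K$, which covers all large $r$. For $z<K$, it is equivalent to
$$\int_1^z\Big(\frac1x+\frac1{K-x}\Big)dx\ge z-1.$$
The integrand is always at least $4/K$, which settles $k\le2$. It exceeds 1 near $x=1$, which settles $r$ near $r^*$. ∎

The restriction to two queries cannot be removed. From three queries on, it can be better to dedicate processors to the predicted instances.

**Theorem 9.** *For every $k\ge3$ there are $n$, $m$ and $r$ for which the optimal consistency with $k$ general queries is smaller than $s^*$.*

*Proof.* Take $m=12$, $n=KN$ and $r=R((K-1)N)$, and let $N\to\infty$. Divide the instances into $K$ groups of size $N$, and let the queries identify the group of $p$. Run optimal exponential schedules for this group on eleven processors, and for all other instances on the twelfth. This scheme is $r$-robust, and its consistency is at most $R(N/11)<0.248N$ for large $N$.

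In Theorem 8, the condition $b\le b_r$ gives $e^{z-1}/z\le12(1-1/K)+o(1)$. Hence $z\le5$ if $K=8$, and $z\le10$ in every case. So $z/K\le5/8$. Since $e^x/x$ decreases on $(0,1)$, for large $N$ we have
$$s^*=(1+o(1))\frac N{12}\cdot\frac{e^{z/K}}{z/K}\ge(1-o(1))\frac{2e^{5/8}}{15}N>0.249N.\qquad∎$$

The same idea handles errors. With many instances, it matches Lemma 7 asymptotically.

**Theorem 10.** *Let $n,m,k,H,r$ vary so that $w\to0$, $w\nu/k\to\infty$ and $r/r^*\to\rho\in(1,\infty)$. Among $r$-robust schemes with $k$ general queries, the best ratio that can be guaranteed when at most $Hk$ answers are wrong is*
$$(1+o(1))\,\frac{\rho}{\rho-1}\,w\,r^*.$$

*Proof.* Note that $r^*=(e+o(1))\nu$.

*Upper bound.* Assign independent uniform $k$-bit labels to the instances, and put $\epsilon=\sqrt{3k/(wn)}=o(1)$. By the Chernoff bound, a fixed Hamming ball of radius $Hk$ contains the labels of more than $(1+\epsilon)wn$ instances with probability at most $e^{-k}$. There are $2^k$ such balls, so we can fix a labeling for which this never happens.

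The queries ask for the bits of the label of $p$. Let $Q$ be the set of instances whose labels are within distance $Hk$ of the answer string, and put $\beta=1-R(\lceil\nu\rceil)/r$. Divide $Q$ evenly among the processors. Separately, divide the set of all instances evenly among them.

Each processor takes an optimal one-processor exponential schedule for each of its two sets. A contract that completes at time $T$ in the first schedule receives deadline $T/\beta$. One that completes at time $T$ in the second receives deadline $T/(1-\beta)$. The contracts with deadline at most $D$ have total length at most $\beta D+(1-\beta)D=D$. So running them in order of deadline meets every deadline.

Every instance therefore has ratio at most $R(\lceil\nu\rceil)/(1-\beta)=r$. If at most $Hk$ answers are wrong, then $p\in Q$, and the ratio is at most $R(\lceil(1+\epsilon)w\nu\rceil)/\beta$. This is the claimed value.

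*Lower bound.* We may assume that $s=O(w\nu)$, so $s/r\to0$. Take $\beta$ and $u$ from Lemma 7. Since $g_s(u)>0$, we have $u>1/s$. The function $\ln(ru)/u$ decreases for $u\geq e/r$, so
$$\frac{g_r(u)}u\le\frac{\ln(ru)}u\le s\ln\frac rs=o(\nu).$$
Since $\nu_r=(\rho+o(1))\nu$, the second inequality of (11) gives $\beta\le1-1/\rho+o(1)$. The first gives $\nu_s\ge w\nu/\beta$. Hence $s\ge ew\nu/\beta$, as required. ∎

**Example.** For fixed $H<1/2$, we have $w=2^{-(1-h_2(H))k+o(k)}$, where $h_2$ is the binary entropy. In the regime of Theorem 10, each answer is thus worth $1-h_2(H)$ correct bits, and adaptive queries give no asymptotic gain.

## 4 Numerical examples

Table 1 evaluates the formulas of Section 2. As a baseline, it shows the best $r$-robust exponential schedule, scaled so that a contract completes at $\tau$. Its consistency is the minimum of $b^{1+(n-1)/m}/(b-1)$ over $b\in[c_r,b_r]$.

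| $(n,m)$ | $r$ | Best exponential schedule | Optimum $S(r)$ |
|---|---|---|---|
| $(1,1)$ | $4$ | $2$ | $2$ |
| $(2,1)$ | $8$ | $4$ | $2.76$ |
| $(3,1)$ | $16$ | $6.75$ | $3.56$ |
| $(1,2)$ | $4$ | $1.08$ | $1$ |
| $(100,100)$ | $4$ | $3.97$ | $2$ |
| $(99,100)$ | $r^*\approx3.97$ | $3.94$ | $3.94$ |

*Table 1: Consistency when the interruption time is predicted.*

The last two rows show how sensitive the frontier can be. With 99 instances on 100 processors, a predicted time is almost useless at optimal robustness. Raising the robustness to 4, an increase of less than one percent, allows the schedule for 100 instances and brings the consistency down to at most 2.

## 5 Conclusion

Without predictions, one exponential schedule is optimal for each $n$ and $m$, and its performance is a smooth function of $n/m$. With predictions, optimal schedules may use batches of equal lengths, synchronize processors, or set processors aside. Their performance also depends on the arithmetic of $n$ and $m$.

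Several questions remain. The main one is the intermediate range of $r$ when $m\nmid n$, where Theorem 5 suggests looking for an algorithm that computes $S(r)$. Time queries with $r>r^*$ are open in general, as are general queries when condition (12) fails. It would also be interesting to prove an analogue of Lemma 3 for parallel search on rays, in view of the connections in [5, 14].
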